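\documentclass{article}
\usepackage[a4paper,left=32mm,right=32mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\renewcommand{\div}{\operatorname{div}}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tB}{\tilde{\mathcal{B}}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\Large\bf A single player against a mass on a compact invariant set:\\ a short proof that the Isaacs equation characterizes the lower value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagagiolo, Capuani and Marzufero studied a finite-horizon game between a single player and a mass whose density follows a controlled continuity equation. They characterized its lower value as the unique viscosity solution of an Isaacs equation, on an invariant set of states which is compact when densities carry the $H^1$ norm. We give a short proof of this theorem, under their hypotheses on dynamics and costs, and valid on every such set. It needs no Sobolev estimate along the flow, no a priori continuity of the value and no compactness of the controls of the mass.
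\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} Primary: 49N70; Secondary: 49L12; 49L25; 35Q49.

\section{Introduction}

This note concerns the zero-sum differential game introduced in \cite{BCM}. A single player steers a point $y\in\R^d$ with a control $\alpha$, and a population steers its density $m$ with a velocity field $\beta$:
\begin{equation}\label{dyn}
y'(s)=f(y(s),\alpha(s)),\qquad \partial_s m(s)+\div(\beta(s)m(s))=0 .
\end{equation}
The player pays the population the amount
\[
J=\int_t^T\ell\big(y(s),m(s),s,\alpha(s),\beta(s)\big)\,ds+\psi\big(y(T),m(T)\big).
\]
The lower value $V(x,m,t)$ is the least payment that the player can guarantee from the initial state $(x,m,t)$ by using non-anticipating strategies in the sense of \cite{EK}. The main theorem of \cite{BCM} (Theorems 4.1 and 4.2 there) says that $V$ is the unique viscosity solution of
\begin{equation}\label{HJI}
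-u_t+H(x,m,t,D_xu,D_mu)=0,\qquad u(x,m,T)=\psi(x,m),
\end{equation}
where
\[
H(x,m,t,p,q)=\inf_{b\in\tB}\max_{a\in A}\big\{-f(x,a)\cdot p+\langle q,\div(bm)\rangle_{L^2}-\ell(x,m,t,a,b)\big\}.
\]
The equation is posed on a set $\tilde X$ which is compact in $\R^d\times H^1(\R^d)\times[0,T]$ and invariant under \eqref{dyn}. The map $f$ is bounded and Lipschitz in $x$, the costs are bounded and uniformly continuous in the state, and the fields $b\in\tB$ are regular in space and uniformly bounded together with their divergence.

The proof in \cite{BCM} begins with $H^1$ and $W^{1,\infty}$ estimates for the density, obtained by differentiating the Jacobian of the flow. It goes on to the Dynamic Programming Principle and to the uniform continuity of $V$. The equation is then derived by means of a finite covering of $\tB$, and uniqueness by a penalization with three parameters.

We prove the same theorem by a shorter route, which rests on three observations.
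\begin{enumerate}
\item On a compact invariant set, $\div(\beta m)$ is automatically bounded in $L^2$. So trajectories are Lipschitz in $L^2$, and by compactness equicontinuous in $H^1$. This replaces all the estimates along the flow.
\item The continuity of $V$ can be a conclusion instead of a step. Two short-time inequalities against a test function show that the semicontinuous envelopes $V^*$ and $V_*$ are a subsolution and a supersolution, and comparison then gives $V^*=V_*$. We never estimate the distance between two trajectories, and we do not need the full Dynamic Programming Principle. The player's reply is picked from a countable dense subset of $A$, so $\tB$ need not be covered.
\item If the penalization in the comparison proof carries an exponential weight in time, its time derivative cancels the contribution of the dynamics. One then only needs the two maximum points to approach each other, at no particular rate.
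\end{enumerate}

Section \ref{sec:mass} recalls what we use about the continuity equation. Section \ref{sec:game} sets up the game and checks that $\tilde X$ is compact and invariant. The theorem is proved in Section \ref{sec:HJI}, and Section \ref{sec:comments} comments on its formulation. No result of \cite{BCM} is used.

We close with related work and the origin of the tools, all of which are known. The Hilbert setting, the equivalence of the $L^2$ and $H^1$ topologies on the domain, and the integration by parts in Lemma \ref{lem:div} come from \cite{BCM}. The same authors apply their scheme of proof to two masses in \cite{BCM2}. A game for a related ODE--PDE system is treated by dynamic programming, without uniqueness, in \cite{GRS}. Compact sets of trajectories also serve in \cite{BGK} for path-dependent games in infinite dimension.

The two ways of playing in Proposition \ref{prop:env}, a pointwise reply and a constant control, are those of Evans and Souganidis \cite{ES}; see also \cite[Ch.~VIII]{BCD}. Obtaining continuity from a comparison of envelopes goes back to Ishii \cite{I} and to Barles and Perthame \cite{BP}. That dynamic programming is only needed against test functions is the point of view of Bouchard and Touzi \cite{BT}. Doubling of variables for viscosity solutions is due to Crandall and Lions \cite{CL,CL2}, and exponential weights are a familiar device, for instance in the theory of minimax solutions \cite{S}. Our contribution is to combine these tools so that the preparatory analysis of \cite{BCM} can be dropped.

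\section{On the evolution of the mass}\label{sec:mass}

Fix $T,M>0$ and put $E=W^{2,\infty}(\R^d,\R^d)\cap H^1(\R^d,\R^d)$. Let $\tB$ be any nonempty subset of $E$ such that
\begin{equation}\label{hypB}
\|b\|_{L^\infty}\le M,\qquad \|\div b\|_{L^\infty}\le M\qquad\text{for all }b\in\tB .
\end{equation}
The choice made in \cite{BCM} is the set of all $b\in E$ for which $\|b\|_{L^\infty}$, $\|b\|_{H^1}$ and $\|\div b\|_{W^{1,\infty}}$ are at most $M$. The controls of the mass are
\[
\cB(t)=\{\beta\in L^2([t,T],E):\ \beta(s)\in\tB\ \text{for a.e. }s\}.
\]
They include the constant ones, and they can be restricted and concatenated in time.

By the Cauchy--Lipschitz theorem, each $\beta$ has a flow $\Phi(\xi,t,s)$. It is continuous in $(\xi,t,s)$, bi-Lipschitz in $\xi$ with constants depending on $\beta$, and it moves points with speed at most $M$. The solution $m(s)=m(s;\beta,t,\bar m)\in L^2(\R^d)$ of the continuity equation with $m(t)=\bar m\in L^2(\R^d)$ is the push-forward of $\bar m$ (see \cite{AC}), which is defined by
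\begin{equation}\label{push}
\int q\,m(s)\,d\xi=\int q(\Phi(\xi,t,s))\,\bar m(\xi)\,d\xi\qquad\text{for all }q\in C_c(\R^d).
\end{equation}
It inherits the semigroup property of the flow. Differentiating $q(\Phi(\xi,t,s))$ in $s$ gives the weak form of the equation:
\begin{equation}\label{weak}
\int q\,(m(\tau)-\bar m)\,d\xi=\int_t^\tau\!\!\int \nabla q\cdot\beta(s)\,m(s)\,d\xi\,ds\qquad\text{for all }q\in C_c^\infty(\R^d).
\end{equation}

\begin{lemma}\label{lem:div}
For all $b\in\tB$ and $n\in H^1(\R^d)$,
\[
\|\div(bn)\|_{L^2}\le 2M\|n\|_{H^1},\qquad |\langle\div(bn),n\rangle_{L^2}|\le\tfrac M2\|n\|_{L^2}^2 .
\]
\end{lemma}
\begin{proof}
The first bound follows from $\div(bn)=b\cdot\nabla n+n\div b$. The second follows from $\int n\div(bn)=\frac12\int n^2\div b$, which holds for $n\in C_c^\infty$ by integration by parts and for $n\in H^1$ by density.
\end{proof}

\section{The differential game and its domain}\label{sec:game}

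Besides \eqref{hypB}, we make the following hypotheses, all of which are made in \cite{BCM}.
\begin{itemize}
\item The set $A\subset\R^N$ is nonempty and compact. The map $f:\R^d\times A\to\R^d$ is continuous, bounded by $C_f$, and $L$-Lipschitz in $x$ for every $a$.
\item The running cost $\ell:\R^d\times H^1(\R^d)\times[0,T]\times A\times L^2(\R^d,\R^d)\to\R$ is bounded and continuous. It is uniformly continuous in $(x,m,t)$, uniformly in $(a,b)$.
\item The final cost $\psi:\R^d\times H^1(\R^d)\to\R$ is bounded and uniformly continuous.
\end{itemize}
The controls of the player form the set $\cA(t)$ of measurable maps $[t,T]\to A$.

We regard a state $z=(x,m,t)$ as a point of the Hilbert space $Y=\R^d\times L^2(\R^d)\times\R$, with norm $|\cdot|$ and scalar product $\langle\cdot,\cdot\rangle$. The time components of $z,z',\bar z,\dots$ are always called $t,t',\bar t,\dots$, and $\psi(z)$ means $\psi(x,m)$. Given $\alpha\in\cA(t)$ and $\beta\in\cB(t)$, the trajectory of \eqref{dyn} from $z$ is $z(s)=(y(s),m(s),s)$, $s\in[t,T]$. For $m\in H^1(\R^d)$ we put
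\[
F(z,a,b)=\big(f(x,a),\,-\div(bm),\,1\big)\in Y .
\]

\begin{definition}
A set $Z\subset\R^d\times H^1(\R^d)\times[0,T]$ is a \emph{compact invariant set} if it is compact in this space and contains every trajectory issued from any of its points.
\end{definition}

From now on $Z$ is such a set, and we may suppose that it is not empty.

\begin{lemma}\label{lem:F}
There are constants $C,\lambda>0$ and a nondecreasing function $\omega$ with $\omega(0^+)=0$ such that, for all $z,z'\in Z$, $a\in A$ and $b\in\tB$, we have $|F(z,a,b)|\le C$, $|\ell(z,a,b)|\le C$ and
\begin{gather}
|F(z,a,b)-F(z',a,b)|+|\ell(z,a,b)-\ell(z',a,b)|+|\psi(z)-\psi(z')|\le\omega(|z-z'|),\label{mod}\\
\langle F(z,a,b)-F(z',a,b),\,z-z'\rangle\le\lambda|z-z'|^2.\label{osl}
\end{gather}
Moreover, every trajectory from $z\in Z$ satisfies, for all $P\in Y$ and $\tau\in[t,T]$,
\begin{equation}\label{traj}
\langle P,z(\tau)-z\rangle=\int_t^\tau\langle P,F(z(s),\alpha(s),\beta(s))\rangle\,ds,\qquad |z(\tau)-z|\le C(\tau-t).
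\end{equation}
\end{lemma}
\begin{proof}
The inclusion of the compact set $Z$ in $Y$ is continuous and injective, so its inverse is uniformly continuous. In other words, $\|m-m'\|_{H^1}\to0$ uniformly on $Z$ as $|z-z'|\to0$. Also, $\|m\|_{H^1}$ is bounded on $Z$. Together with the first bound of Lemma \ref{lem:div} and the hypotheses on $f,\ell,\psi$, this gives $C$ and \eqref{mod}. The second bound of Lemma \ref{lem:div}, with $n=m-m'$, gives \eqref{osl} with $\lambda=\max\{L,M/2\}$.

The identity in \eqref{traj} needs proof only for $P=(0,q,0)$. By invariance, $m(s)\in H^1$ and $|F|\le C$ along the trajectory. For $q\in C_c^\infty$ the identity is therefore \eqref{weak} integrated by parts, and it extends to $q\in L^2$ by density. Taking $P=z(\tau)-z$ gives the last inequality.
\end{proof}

In particular the two topologies on $Z$ agree, and trajectories are continuous. So we may define, for $z\in Z$,
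\[
I_\tau=\int_t^\tau\ell(z(s),\alpha(s),\beta(s))\,ds,\qquad J(z,\alpha,\beta)=I_T+\psi(z(T)).
\]
By the semigroup property,
\begin{equation}\label{split}
J(z,\alpha,\beta)=I_\tau+J\big(z(\tau),\alpha|_{[\tau,T]},\beta|_{[\tau,T]}\big).
\end{equation}
Let $\Gamma(t)$ be the set of non-anticipating strategies. These are the maps $\gamma:\cB(t)\to\cA(t)$ such that, for every $\tau$, if $\beta_1=\beta_2$ a.e.\ on $[t,\tau]$ then $\gamma[\beta_1]=\gamma[\beta_2]$ a.e.\ on $[t,\tau]$. The lower value is the bounded function
\[
V(z)=\inf_{\gamma\in\Gamma(t)}\sup_{\beta\in\cB(t)}J(z,\gamma[\beta],\beta).
\]
We call $\gamma$ \emph{$\delta$-optimal at $z$} if $\sup_\beta J(z,\gamma[\beta],\beta)\le V(z)+\delta$.

\subsection{The set $\tilde X$}

The domain of \cite{BCM} is built from the following data. Let $R>0$, let $\Omega\subset\R^d$ be open and bounded, and put $\Omega_r=\{\xi:\operatorname{dist}(\xi,\Omega)\le r\}$. Let $K(t)$, $t\in[0,T]$, be a nondecreasing family of compact subsets of $H^1(\R^d)$ with closed graph. Assume that $m(s;\beta,t,\bar m)\in K(s)$ for all $s\in[t,T]$ and $\beta\in\cB(t)$ whenever $\bar m\in K(t)$ is supported in $\Omega_{Mt}$. (In \cite{BCM} the densities are written as functions on $\Omega_{MT}$ vanishing at its boundary; we extend them by zero.) Then $\tilde X$ is the set of all $(x,\bar m,t)$ such that
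\begin{gather}
x\in\Omega_{C_ft},\qquad \supp\bar m\subset\Omega_{Mt},\qquad \bar m\in K(t),\label{X1}\\
\|m(s;\beta,t,\bar m)\|_{W^{1,\infty}}\le R\qquad\text{for all }s\in[t,T],\ \beta\in\cB(t).\label{X2}
\end{gather}

\begin{lemma}\label{lem:X}
$\tilde X$ is a compact invariant set.
\end{lemma}
\begin{proof}
Trajectories preserve \eqref{X1} by the speed bounds and the hypothesis on $K$. They preserve \eqref{X2} because controls can be concatenated.

The conditions \eqref{X1} define a closed subset of the compact set $\Omega_{C_fT}\times K(T)\times[0,T]$. It remains to show that \eqref{X2} passes to the limit. Let $(x_n,m_n,t_n)\in\tilde X$ converge to $(x,\bar m,t)$, and fix $s\in[t,T]$ and $\beta\in\cB(t)$. Extend $\beta$ to $[0,T]$ by a constant control and put $s_n=\max\{s,t_n\}$. By \eqref{push} and the continuity of $\Phi$, we have $m(s_n;\beta,t_n,m_n)\to m(s;\beta,t,\bar m)$ in distributions. The $W^{1,\infty}$ norm is lower semicontinuous for this convergence, so the limit satisfies \eqref{X2}.
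\end{proof}

\section{The Isaacs equation for the lower value}\label{sec:HJI}

For $z\in Z$ and $P=(p,q,r)\in Y$ put
\begin{equation}\label{G}
G(z,P)=\sup_{b\in\tB}\min_{a\in A}\big\{\langle P,F(z,a,b)\rangle+\ell(z,a,b)\big\}=r-H(x,m,t,p,q).
\end{equation}
A test function is any $\phi\in C^1(\R^d\times L^2(\R^d)\times[0,T])$, and $D\phi=(D_x\phi,D_m\phi,\phi_t)\in Y$ is its gradient. Thus $-\phi_t+H(x,m,t,D_x\phi,D_m\phi)=-G(z,D\phi)$.

\begin{definition}\label{def:visc}
An upper semicontinuous $u:Z\to\R$ is a \emph{subsolution} if $G(z,D\phi(z))\ge0$ whenever $\phi$ is a test function and $z\in Z$, with $t<T$, is a local maximum point of $u-\phi$ relative to $Z$. A lower semicontinuous $w:Z\to\R$ is a \emph{supersolution} if $G(z,D\phi(z))\le0$ at every such local minimum point of $w-\phi$. A \emph{viscosity solution} of \eqref{HJI} is a function which is both, and which equals $\psi$ at $t=T$.
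\end{definition}

For continuous functions this is the notion used in \cite{BCM}; the times $0$ and $T$ are discussed in Section \ref{sec:comments}.

\begin{theorem}\label{thm:main}
Assume \eqref{hypB} and the hypotheses of Section \ref{sec:game}. Let $Z$ be a compact invariant set, for instance $Z=\tilde X$. Then $V$ is uniformly continuous on $Z$, and it is the unique viscosity solution of \eqref{HJI} on $Z$.
\end{theorem}

The proof has two parts, Proposition \ref{prop:env} and Theorem \ref{thm:comp}, both under these hypotheses. Let
\[
V^*(z)=\lim_{r\downarrow0}\ \sup\{V(z'):z'\in Z,\ |z'-z|\le r\},
\]
and define $V_*$ in the same way with an infimum. Then $V_*\le V\le V^*$, the function $V^*$ is upper semicontinuous, and $V_*$ is lower semicontinuous.

\begin{proposition}\label{prop:env}
$V^*$ is a subsolution, $V_*$ is a supersolution, and both equal $\psi$ at $t=T$.
\end{proposition}
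\begin{proof}
By Lemma \ref{lem:F}, $|J(z,\alpha,\beta)-\psi(z)|\le C(T-t)+\omega(C(T-t))$ for all controls. The same bound holds for $|V(z)-\psi(z)|$. Since $\psi$ is continuous, this proves the last assertion.

Now fix $\bar z\in Z$ with $\bar t<T$, a test function $\phi$, and $\ep>0$. Put
\[
P=D\phi(\bar z),\qquad g(a,b)=\langle P,F(\bar z,a,b)\rangle+\ell(\bar z,a,b),\qquad c=\sup_b\min_a g(a,b)=G(\bar z,P).
\]
For $0<h<(T-\bar t)/2$, consider points $z\in Z$ with $|z-\bar z|\le h$, and put $\tau=t+h$. By \eqref{traj}, up to time $\tau$ all trajectories from $z$ stay within distance $(1+C)h$ of $\bar z$. The mean value theorem gives $\phi(z(\tau))-\phi(z)=\langle P,z(\tau)-z\rangle+o(h)$, uniformly in $z,\alpha,\beta$. By \eqref{traj} and \eqref{mod} it follows that, for $h$ small and all such $z,\alpha,\beta$,
\begin{equation}\label{freeze}
\Big|\,I_\tau+\phi(z(\tau))-\phi(z)-\int_t^\tau g(\alpha(s),\beta(s))\,ds\,\Big|\le\ep h .
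\end{equation}

\smallskip\noindent\emph{Subsolution.} Let $V^*-\phi$ have a local maximum at $\bar z$, whose value we may take to be $0$. Fix $h$ so small that \eqref{freeze} holds and $V(z(\tau))\le\phi(z(\tau))$ for all the trajectories above. By the definition of $V^*$, we can choose $z$ as above with $V(z)\ge\phi(z)-\ep h$.

Let $(a_i)$ be a dense sequence in $A$. For $b\in\tB$ let $\sigma(b)$ be the first $a_i$ with $g(a_i,b)<c+\ep$. It exists because $g(\cdot,b)$ is continuous with minimum at most $c$. The map $\sigma$ is Borel, because each $g(a_i,\cdot)$ is continuous for the norm of $E$. Fix an $\ep h$-optimal strategy at each point of $Z$. Let $\gamma$ answer $\beta$ with $\sigma(\beta(s))$ on $[t,\tau]$, and afterwards with the strategy fixed at the point $z(\tau)$ so reached. This point depends only on $\beta|_{[t,\tau]}$, so $\gamma\in\Gamma(t)$. By \eqref{split} and \eqref{freeze},
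\[
\phi(z)-\ep h\le V(z)\le\sup_\beta J(z,\gamma[\beta],\beta)\le\sup_\beta\big\{I_\tau+V(z(\tau))\big\}+\ep h\le\phi(z)+(c+3\ep)h .
\]
Hence $c\ge-4\ep$. As $\ep$ is arbitrary, $c\ge0$.

\smallskip\noindent\emph{Supersolution.} Let $V_*-\phi$ have a local minimum at $\bar z$, with value $0$. Fix $h$ so small that \eqref{freeze} holds and $V(z(\tau))\ge\phi(z(\tau))$ for all the trajectories above, and choose $z$ with $V(z)\le\phi(z)+\ep h$.

Take $b\in\tB$ with $g(a,b)\ge c-\ep$ for all $a$, and take $\gamma$ which is $\ep h$-optimal at $z$. For $\beta'\in\cB(\tau)$, let $\beta$ equal $b$ before time $\tau$ and $\beta'$ afterwards. Since $\gamma$ is non-anticipating, $\gamma[\beta]|_{[t,\tau]}$ does not depend on $\beta'$, and so neither do $I_\tau$ and $z(\tau)$. For the same reason, $\beta'\mapsto\gamma[\beta]|_{[\tau,T]}$ belongs to $\Gamma(\tau)$. By \eqref{split} and \eqref{freeze},
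\[
\phi(z)+2\ep h\ge V(z)+\ep h\ge\sup_{\beta'}J(z,\gamma[\beta],\beta)\ge I_\tau+V(z(\tau))\ge\phi(z)+(c-2\ep)h .
\]
Hence $c\le4\ep$, and so $c\le0$.
\end{proof}

\begin{theorem}\label{thm:comp}
Under the hypotheses of Theorem \ref{thm:main}, let $u$ be a subsolution and $w$ a supersolution on $Z$. If $u\le w$ at $t=T$, then $u\le w$ on $Z$.
\end{theorem}
\begin{proof}
Fix $\eta>0$. For each integer $k\ge1$, the upper semicontinuous function
\[
\Psi_k(z,z')=u(z)-w(z')-\tfrac k2\,e^{-2\lambda t}|z-z'|^2-\eta(T-t)
\]
attains its maximum over $Z\times Z$ at some $(z_k,z_k')$. Put $\delta_k=|z_k-z_k'|$. For every $z\in Z$,
\begin{equation}\label{diag}
u(z)-w(z)-\eta T\le\Psi_k(z,z)\le\Psi_k(z_k,z_k')\le u(z_k)-w(z_k')-\tfrac k2\,e^{-2\lambda T}\delta_k^2 .
\end{equation}
Since $u$ and $-w$ are bounded above, $\delta_k\to0$.

Suppose that $t_k<T$ and $t_k'<T$. Put $\kappa=ke^{-2\lambda t_k}$ and $P=\kappa(z_k-z_k')$. Apply Definition \ref{def:visc} at the maximum points of $\Psi_k(\cdot,z_k')$ and of $\Psi_k(z_k,\cdot)$. The two test functions have gradients $P-(0,0,\lambda\kappa\delta_k^2+\eta)$ and $P$ there, so by \eqref{G}
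\[
G(z_k,P)\ge\lambda\kappa\delta_k^2+\eta,\qquad G(z_k',P)\le0 .
\]
On the other hand, \eqref{osl} and \eqref{mod} give
\[
G(z_k,P)-G(z_k',P)\le\lambda\kappa\delta_k^2+\omega(\delta_k).
\]
Thus $\eta\le\omega(\delta_k)$, which is false for large $k$.

So for large $k$ one of $t_k,t_k'$ equals $T$. Along a subsequence, $z_k$ and $z_k'$ converge to a common point $\bar z\in Z$ with $\bar t=T$. By \eqref{diag} and semicontinuity, $u(z)-w(z)-\eta T\le u(\bar z)-w(\bar z)\le0$ for every $z\in Z$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:env} and Theorem \ref{thm:comp} give $V^*\le V_*$. Hence $V=V^*=V_*$ is a viscosity solution of \eqref{HJI}. It is continuous on the compact set $Z$, and so uniformly continuous. If $u$ is another solution, Theorem \ref{thm:comp} gives $u\le V$ and $V\le u$. By Lemma \ref{lem:X}, all this applies to $Z=\tilde X$.
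\end{proof}

\section{Comments on the formulation}\label{sec:comments}

\subsection{The final and initial times}

Definition 1 of \cite{BCM} does not explicitly exclude $t=T$, but it must be read in this way, and the comparison proof there uses the inequalities only for $t<T$. Indeed, for any upper semicontinuous $u$ and any $\rho>C$, the function $u+\rho t$ has a maximum point $z\in Z$. There the test function $\phi=-\rho t$ gives $G(z,D\phi)\le C-\rho<0$. So no subsolution would exist if $t=T$ were included.

At $t=0$ we have shown that $V$ satisfies both inequalities. For continuous $u$ and $w$, Theorem \ref{thm:comp} remains true if they are assumed only for $0<t<T$. To see this, replace $\eta(T-t)$ by $\eta/t+\eta/t'$ in $\Psi_k$ and maximize over $t,t'>0$. If $t_k,t_k'<T$, the same computation gives $\eta/T^2\le\omega(\delta_k)$, and we obtain $u\le w$ for $t>0$ as before. The case $t=0$ follows by continuity along a trajectory.

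\subsection{The size of the domain}

Our statements concern $V$ on $Z$, where the equation is posed; we claim nothing about its continuity elsewhere. As in \cite{BCM}, the family $K(t)$ is part of the data. Theorems \ref{thm:main} and \ref{thm:comp} hold for every such family and every $R$.

In \cite{BCM} the constant $R$ is chosen so that $\tilde X$ should contain prescribed initial densities. This is possible when $\|Db\|_{L^\infty}$ and $\|\div b\|_{W^{1,\infty}}$ are bounded on $\tB$. The flows are then uniformly bi-Lipschitz by Gronwall's lemma, and Liouville's formula
\[
m(s)\big(\Phi(\xi,0,s)\big)=m_0(\xi)\exp\Big(-\int_0^s(\div\beta(r))(\Phi(\xi,0,r))\,dr\Big)
\]
gives $\|m(s)\|_{W^{1,\infty}}\le c_0\|m_0\|_{W^{1,\infty}}$ with $c_0$ independent of $\beta$ and $s$. So \eqref{X2} holds at $t=0$ whenever $\|m_0\|_{W^{1,\infty}}\le R/c_0$.

The constraints on $b$ in \cite{BCM} bound $\|Db\|_{L^\infty}$ when $d=1$. They do not when $d\ge2$: consider $b(\xi)=v(\xi/\delta)$ as $\delta\to0$, with $v\in C_c^\infty$ small, nonzero and divergence-free. This is why we allow any $\tB$ satisfying \eqref{hypB}. The theorems cover the control set of \cite{BCM} as written, and also the smaller one obtained by adding a Lipschitz bound.

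\begin{thebibliography}{99}

\bibitem{AC} L. Ambrosio and G. Crippa, Continuity equations and ODE flows with non-smooth velocity. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 144 (2014), 1191--1244.

\bibitem{BCM} F. Bagagiolo, R. Capuani and L. Marzufero, A single player and a mass of agents: a pursuit evasion-like game. \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), art.~17; arXiv:2302.05742.

\bibitem{BCM2} F. Bagagiolo, R. Capuani and L. Marzufero, A zero-sum differential game for two opponent masses. arXiv:2408.03860 (2024).

\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, Boston, 1997.

\bibitem{BP} G. Barles and B. Perthame, Discontinuous solutions of deterministic optimal stopping time problems. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 21 (1987), 557--579.

\bibitem{BGK} E. Bayraktar, M. Gomoyunov and C. Keller, Viscosity and minimax solutions for path-dependent Hamilton--Jacobi equations in infinite dimensions and related differential games. arXiv:2509.16015 (2025).

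\bibitem{BT} B. Bouchard and N. Touzi, Weak dynamic programming principle for viscosity solutions. \emph{SIAM J. Control Optim.} 49 (2011), 948--962.

\bibitem{CL} M.G. Crandall and P.-L. Lions, Viscosity solutions of Hamilton--Jacobi equations. \emph{Trans. Amer. Math. Soc.} 277 (1983), 1--42.

\bibitem{CL2} M.G. Crandall and P.-L. Lions, Hamilton--Jacobi equations in infinite dimensions. I. Uniqueness of viscosity solutions. \emph{J. Funct. Anal.} 62 (1985), 379--396.

\bibitem{EK} R.J. Elliott and N.J. Kalton, The existence of value in differential games. \emph{Mem. Amer. Math. Soc.} 126 (1972).

\bibitem{ES} L.C. Evans and P.E. Souganidis, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations. \emph{Indiana Univ. Math. J.} 33 (1984), 773--797.

\bibitem{GRS} M. Garavello, E. Rossi and A. Sylla, Differential games for a mixed ODE-PDE system. arXiv:2412.12712 (2024).

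\bibitem{I} H. Ishii, Perron's method for Hamilton--Jacobi equations. \emph{Duke Math. J.} 55 (1987), 369--384.

\bibitem{S} A.I. Subbotin, \emph{Generalized Solutions of First-Order PDEs: The Dynamical Optimization Perspective}. Birkh\"auser, Boston, 1995.

\end{thebibliography}

\end{document}
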